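# Noise rejection in reset control systems

Claude

*Autonomous unpublished manuscript*

### No high-frequency roll-off when an unfiltered first-order reset element drives an integrator

## Abstract

Loop-shaping relies on low open-loop gain to reject high-frequency sensor noise. For reset control systems this rule has been justified through higher-order sinusoidal-input describing functions (HOSIDFs) and an approximate superposition law. We ask whether it holds when the noise has more than one tone, and answer this for a first-order reset element with reset coefficient $|\gamma|<1$ acting directly on the error.

If the element is in series with a linear integrator, as in a CgLp-PID controller, there is no roll-off. Over periodic multisines above any cut-off frequency and their periodic responses, the worst-case peak gain is at least one and the RMS gain is infinite. In the high-frequency limit, a weak tone one octave above a dominant tone is converted into an output offset with worst-phase gain $\sin\phi/(1+3\cos^2\phi)$, where $\phi$ is the phase advantage of the element. For full reset, we obtain a two-tone lower bound valid at every frequency and for every bounded solution. For full reset we also prove that the largest limiting offset from a band of relative width $\delta\le1$ has exact order $\delta^2$.

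If the linear part instead has finite, non-zero static gain, the peak gain falls no faster than 20 dB per decade. It falls at exactly this rate when the loop is stable under arbitrary reset instants.

## 1. Introduction

Precision motion controllers are usually designed by shaping the open-loop frequency response. High gain at low frequencies provides tracking, and a steep roll-off keeps sensor noise away from the plant output. Reset control, which began with the Clegg integrator [2], fits this workflow because its describing function (DF) [3] has less phase lag than that of the corresponding linear filter. The constant-in-gain lead-in-phase (CgLp) element [4] turns this into broadband phase lead and is commonly used in series with a PID.

Saikumar, Heinen and HosseinNia [1] derived the HOSIDFs of reset controllers and used them to estimate closed-loop sensitivities. More accurate single-tone methods followed [5, 6, 7]. For several tones, [1, Sec. 4.3] proposes that the dominant tone determines the resets and that weaker tones pass through the base-linear system. The same law is adopted as an assumption in [7]. Its experimental test in [1] used two signals of equal frequency, and the authors noted that further verification was needed. According to these tools, a reset loop attenuates high-frequency multisine noise with the same slope as a linear loop.

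Noise is known to cause unwanted resets, and remedies include reordering the controller [8], reset bands [9] and split lead filters [10]. These studies assess noise through simulation and experiment. To our knowledge, none asks whether the effect of noise vanishes as its frequency increases.

We make two contributions. First, we determine how a first-order reset element rectifies zero-mean signals, with exact two-tone formulas and sharp wide-band and narrow-band results. Second, we transfer these results to the closed loop. They show that the superposition law can be wrong by an unbounded factor, even for an arbitrarily weak second tone. Computing a bias from an averaged nonlinearity is a classical idea in multiple-input DF and dither theory [11, 12, 13]. For a static nonlinearity, that average depends only on the amplitude distribution of the signal. Here it also depends on the timing of the zeros.

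Section 2 defines the loop and the noise gain. Section 3 studies the reset element and Section 4 the closed loop. Section 5 applies the results to a controller from [1], Section 6 gives design guidelines, and Section 7 concludes.

## 2. Preliminaries on reset control

### 2.1. Definition of the reset control system

The reset element is

$$
\dot x=-ax+e,\qquad x(t^+)=\gamma x(t^-)\ \text{ when } e(t)=0,\qquad a\ge0,\quad |\gamma|<1 . \tag{1}
$$

The case $\gamma=0$ is called full reset. At high frequencies the DF of (1) leads its base-linear response by an angle $\phi$, where [3]

$$
\tan\phi=\Theta:=\frac4\pi\,\frac{1-\gamma}{1+\gamma}.
$$

The rest of the loop is linear. The plant output is $y=Mx+Ne$, with $M$ and $N$ strictly proper, so $N$ is the path that bypasses the reset state. Reference and disturbance are zero, and the sign of the noise $n$ is chosen so that $e=n-y$. Eliminating $e$ gives a minimal realisation

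$$
\dot z=Az+Bx+B_nn,\qquad y=Cz,\qquad G(s):=C(sI-A)^{-1}B=\frac{M(s)}{1+N(s)}. \tag{2}
$$

We consider two classes of loop.

- The loop is **integrating** if $N=0$ and $G$ has a pole at the origin. We then write $d$ for the relative degree of $G(s)/(s+a)$.
- The loop is **non-integrating** if $A$ is invertible and $G(0)\ne0$.

The ten CgLp-PID loops tested in [1] are integrating, with $d=3$. The six loops built on reset integrators are non-integrating.

In an integrating loop $B_n=0$. By minimality, $\ker A$ is spanned by a vector $v_0$ with $Cv_0=1$, and there is a row vector $\ell$ with $\ell A=0$ and $\ell B=1$. Hence

$$
\frac{d}{dt}\,\ell z=x. \tag{3}
$$

A *solution* has finitely many reset instants in each bounded interval. The error vanishes at these instants and does not change sign on any interval free of them. A *steady-state response* to periodic noise is a solution with the same period. If the loop is convergent, as assumed in [1], every solution tends to this response.

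### 2.2. Noise gain

Let $\langle\cdot\rangle$ be the mean over a period, $\|\cdot\|_\infty$ the peak value and $\|\cdot\|_2$ the RMS value. Define

$$
\mathcal N_p(\Omega)=\sup\frac{\|y\|_p}{\|n\|_p},\qquad p\in\{2,\infty\}.
$$

The supremum runs over periodic multisines $n$ with all frequencies at least $\Omega$, and over their steady-state responses. Related multi-harmonic gains are used in [14].

We use Bohr's inequality [15]: the zero-mean primitive of such an $n$ has peak value at most $\pi\|n\|_\infty/(2\Omega)$. For a stable linear loop of relative degree $d$, it gives $\mathcal N_\infty(\Omega)=O(\Omega^{-d})$.

Throughout, $K$ denotes a positive constant that may change between occurrences.

## 3. Rectification by reset elements

### 3.1. Mean output and offset

A smooth $2\pi$-periodic function $v$ is *regular* if it has zeros and all of them are simple. The intervals between consecutive zeros are its *lobes*. For $e=v(\omega t)$, the periodic response of (1) is $x=X(\omega t)/\omega$, where

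$$
X'=-\alpha X+v,\qquad X^+=\gamma X^-\ \text{ at the zeros of } v,\qquad \alpha=a/\omega .
$$

Let $Z(s,\theta)$ count the zeros of $v$ in $(s,\theta)$. Variation of constants, with $0^0=1$, gives

$$
F_\alpha(v):=\langle X\rangle=\langle\Lambda v\rangle,\qquad \Lambda(s)=\int_s^\infty e^{-\alpha(\theta-s)}\gamma^{Z(s,\theta)}\,d\theta. \tag{4}
$$

The weight $\Lambda$ depends on $v$ only through its zeros. We write $F=F_0$ for the high-frequency limit.

**Lemma 3.1.** *Let $v$ be regular, with zeros $\theta_i$ in one period, and let $\alpha=0$. For smooth periodic $u$,*

$$
\frac{d}{d\epsilon}F(v+\epsilon u)\Big|_{\epsilon=0}=\langle\Lambda u\rangle-\frac{1-\gamma}{2\pi}\sum_i\frac{X(\theta_i^-)}{v'(\theta_i)}\,u(\theta_i). \tag{5}
$$

*Proof:* We have $X(\theta_{i+1}^-)=\gamma X(\theta_i^-)+\int_{\theta_i}^{\theta_{i+1}}v$ and

$$
2\pi F=\sum_i\int_{\theta_i}^{\theta_{i+1}}\Big(\gamma X(\theta_i^-)+\int_{\theta_i}^{\theta}v\Big)d\theta .
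$$

Varying $v$ with the zeros fixed gives the first term of (5). The zero $\theta_i$ moves at the rate $-u(\theta_i)/v'(\theta_i)$. Since $v(\theta_i)=0$, this motion leaves the integrals of $v$ unchanged to first order. Only the outer limits contribute, each with the factor $(1-\gamma)X(\theta_i^-)$. ∎

Let $k(v)$ be the value of (5) for $u=1$. It is the gain of the element for a small bias. On regular functions, $F$ and $k$ are continuous in the $C^1$ norm.

A *waveform* is a real trigonometric polynomial $w$ with zero mean. We call $c$ an **offset** of $w$ if

$$
w-c\ \text{ is regular},\qquad F(w-c)=0,\qquad k(w-c)\ne0 .
$$

Offsets depend only on $w$ and $\gamma$. Since $w-c$ changes sign, $|c|<\|w\|_\infty$.

For full reset the element preserves order.

**Lemma 3.2.** *Let $\gamma=0$ and let $v$ be regular. If a solution of (1) has $e(t)\ge v(\omega t)$ from some reset instant on, then $x(t)\ge X(\omega t)/\omega$ from that instant on. The inequality is strict on positive lobes of $v$ throughout which $e>v$.*

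*Proof:* Rescale time so that $\omega=1$, and take $t$ with $v(t)\neq0$. Let $\tau$ be the last reset instant and $\tau_v$ the last zero of $v$ before $t$. Then $x(t)$ and $X(t)$ are the integrals of $e$ over $[\tau,t]$ and of $v$ over $[\tau_v,t]$, with the same positive weight.

- If $v(t)>0$, then $\tau\le\tau_v$ and $e\ge0$ on $[\tau,t]$. Hence $x\ge X$, strictly if $e>v$.
- If $v(t)<0$ and $e\ge0$ on $[\tau,t]$, then $x\ge0\ge X$.
- Otherwise $v\le e\le0$ on $[\tau,t]$. Then $\tau_v\le\tau$, and again $x\ge X$. ∎

### 3.2. Two tones

**Theorem 3.3.**

*(i) Let $m\geq2$ be even. For small $\epsilon$, the waveform $\sin\theta+\epsilon\sin(m\theta+\psi)$ has an offset with $k>0$, given by*

$$
c=\epsilon\,\mathrm{Im}(\kappa_me^{j\psi})+O(\epsilon^2),\qquad \kappa_m=\frac{\Theta(\Theta+2j/m)}{4+\Theta^2}.
$$

*In particular,*

$$
|\kappa_2|=\frac{\sin\phi}{1+3\cos^2\phi}. \tag{6}
$$

*(ii) Let $\gamma=0$ and $\alpha>0$, and put $\chi=(1-e^{-\pi\alpha})/\alpha$ and*

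$$
\mu(\alpha)=\frac{2\chi}{\alpha^2+4}\,\left|\frac{\pi-\chi}{\alpha}+\frac{\chi}{\alpha+2j}\right|^{-1},\qquad \mu(0)=\frac1{\sqrt{1+\pi^2}}. \tag{7}
$$

*For each $\alpha\ge0$ there is a phase $\psi$ with the following property. For every $0<\epsilon<1/2$, the waveform $w=\sin\theta-\epsilon\cos(2\theta+\psi)$ and the number $c=\epsilon\mu(\alpha)$ make $w-c$ regular, with $F_\alpha(w-c)=0$.*

*Proof:* (i) For $v=\sin\theta$ and $\alpha=0$, the weight is $\pi$-periodic and

$$
\Lambda(s)=\frac2\Theta+\frac\pi2-s\quad(0<s<\pi),\qquad X(\pi^-)=-X(0^-)=\frac2{1+\gamma}. \tag{8}
$$

Thus $F(v)=0$. Formula (5), extended linearly to complex $u$, equals $2/\Theta+\Theta/2>0$ for $u=1$. It equals $j/m+\Theta/2$ for $u=e^{jm\theta}$. The implicit function theorem gives the offset, and $\kappa_m$ is the ratio of the second value to the first. Substituting $\Theta=\tan\phi$ gives (6).

(ii) The function

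$$
v=\sin\theta\,\big(1+2\epsilon\sin(\theta+\psi)\big)=w+\epsilon\cos\psi
$$

is regular and has the same zeros as $\sin\theta$. Its weight is therefore $\pi$-periodic, equal to $(1-e^{-\alpha(\pi-s)})/\alpha$ on $(0,\pi)$. By (4), $F_\alpha(v)=\epsilon\,\mathrm{Re}(De^{j\psi})$, where

$$
\pi D=\pi\langle\Lambda\rangle-\pi\langle\Lambda e^{2j\theta}\rangle=\frac{\pi-\chi}{\alpha}+\frac{\chi}{\alpha+2j}.
$$

Choose $e^{j\psi}=j\bar D/|D|$. Then $F_\alpha(v)=0$ and $-\cos\psi=-\mathrm{Im}\,D/|D|=\mu(\alpha)$. The case $\alpha=0$ is the same, with $\pi D=(\pi^2-j\pi)/2$. ∎

### 3.3. Wide-band noise

**Theorem 3.4.** *For every $|\gamma|<1$ there is a sequence of waveforms $w$, with offsets $c>0$ and $k(w-c)>0$, along which $c/\|w\|_\infty\to1$ and $c/\|w\|_2\to\infty$.*

*Proof:* We fix the zeros first and then choose the heights of the lobes. Let $0<\eta<\pi$ and take $(0,\eta)$ as a positive lobe. Divide $(\eta,2\pi)$ into $p$ equal negative lobes separated by narrow positive notches.

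Consider the limit of zero notch width. Each notch then contributes a factor $\gamma^2$ in (4), and each negative lobe has length $l=(2\pi-\eta)/p$. On $(0,\eta)$ we have $\Lambda(s)=\eta-s+O(l)$. Now take a point at distance $r$ from the right end of a negative lobe, with $i$ further negative lobes before $2\pi$. There

$$
\Lambda=r+l(\gamma^2+\gamma^4+\dots+\gamma^{2i})+\gamma^{2i+1}\big(\eta+O(l)\big).
$$

The integrals of $\Lambda$ over the positive and over the negative lobes are therefore

$$
I_+=\frac{\eta^2}2+O(l),\qquad I_-=\frac{l}{1-\gamma^2}\Big[(2\pi-\eta)\frac{1+\gamma^2}2+\gamma\eta\Big]+O(l^2).
$$

The bracket is positive, since $\eta<\pi$ and $(1+\gamma^2)/2>|\gamma|$. For large $p$ and sufficiently narrow notches, we thus have $I_\pm>0$ and $h:=I_-/I_+=O(1/p)$. The step function equal to $h$ on the positive lobes and $-1$ on the negative lobes has $\langle\Lambda v\rangle=0$.

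Smooth this function close to its jumps, keeping its zeros and its range and making its slopes at the zeros large. Then $F$ is arbitrarily small. The sum in (5) is also arbitrarily small, so $k$ is close to $\langle\Lambda\rangle>0$. A small bump in the middle of $(0,\eta)$, where $\Lambda>0$, restores $F=0$ without moving any zero.

Next approximate the result in $C^1$ by a trigonometric polynomial. Since $k>0$, a small constant shift again restores $F=0$. Call the resulting polynomial $v$, and set $c=-\langle v\rangle$ and $w=v+c$. Then $c$ is an offset of $w$.

As $p\to\infty$, with the other errors chosen small, the range of $v$ approaches $[-1,0]$. Also $v$ converges in mean square to minus the indicator of $(\eta,2\pi)$. Hence

$$
c\to c_\eta:=1-\frac{\eta}{2\pi}>\frac12,\qquad \|w\|_\infty\to c_\eta,\qquad \|w\|_2^2\to c_\eta(1-c_\eta).
$$

Letting $\eta\to0$ completes the proof. ∎

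### 3.4. Narrow-band noise

Let $\tau(\delta)$ be the supremum of $|c|/\|w\|_\infty$ over all offsets of waveforms whose highest frequency is at most $1+\delta$ times their lowest.

**Theorem 3.5.** *For $\gamma=0$ there is an absolute constant $K$ such that $\delta^2/K\le\tau(\delta)\le K\delta^2$ for $0<\delta\le1$.*

*Proof:* Rescaling time does not change offsets, so we allow any period $T$. Let $w$ be regular, with zeros $t_i$, lobe lengths $l_i=t_{i+1}-t_i$ and zero-mean primitive $W$. On the $i$-th lobe $X=W-W(t_i)$, so

$$
T\,F(w)=-\sum_i l_iW(t_i). \tag{9}
$$

*Upper bound.* Since $\tau\le1$, we may assume $\delta<1/2$. Normalise so that $\|w\|_\infty=1$, the lowest frequency is $1$, and $c>0$. Write $w=\mathrm{Im}(Ue^{jt})$ and $W=\mathrm{Im}(Ye^{jt})$. Here $U$ and $Y$ are polynomials in $e^{2\pi jt/T}$ of degree at most $\delta T/2\pi$.

Both $Ue^{jt}$ and $Ye^{jt}$ are convolutions of $w$ with fixed integrable kernels, so $|U|,|Y|\le K$. Bernstein's inequality gives $|U'|\le K\delta$ and $|U''|,|Y''|\le K\delta^2$. From $Y'+jY=U$ we obtain

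$$
Y=-jU+U'+O(\delta^2). \tag{10}
$$

An arbitrarily small change of coefficients makes $U$ nowhere zero. By Sard's theorem, almost every constant rotation of $U$ then makes $w$ regular. Since $F(w-c)$ varies continuously, it suffices to prove for such $w$ that

$$
F(w)-F(w-c)\ge c/2,\qquad |F(w)|\le K\delta^2. \tag{11}
$$

By Lemma 3.2, the response to $w$ minus the response to $w-c$ is non-negative. This difference has slope $c$ between the zeros of $w(w-c)$, of which there are at most $3T/\pi$ per period. By Cauchy–Schwarz its mean is at least $\pi c/6$. This proves the first inequality in (11).

For the second, write $U=\rho e^{j\vartheta}$ and $q=U'e^{-j\vartheta}=\rho'+j\rho\vartheta'$. The argument of each linear factor of $U$ has total variation at most $2\pi$ per period. Hence

$$
\int_0^T|\vartheta'|\le\delta T. \tag{12}
$$

The set $\mathcal B=\{|\vartheta'|\ge1/2\}$ therefore has measure at most $2\delta T$. Its endpoints are zeros of the non-zero trigonometric polynomials $2\,\mathrm{Im}(U'\bar U)\pm|U|^2$, so it has at most $K\delta T$ components. On $\mathcal B$ we have $\rho\le2|q|\le K\delta$.

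Call a closed lobe *bad* if it meets $\mathcal B$, and *good* otherwise. Outside $\mathcal B$, the phase $t+\vartheta$ increases at a rate between $1/2$ and $3/2$. Every point of a bad lobe thus lies within $2\pi$ of $\mathcal B$. The bad lobes consequently have total length at most $K\delta T$, and $\rho,|W|\le K\delta$ on them. Their contribution to (9) is $O(\delta^2T)$.

On a good lobe the phase increases by $\pi$, so $l_i=\pi-\int\vartheta'$ and $2\pi/3\le l_i\le2\pi$. Put $E_i=\delta^2+\delta\int|\vartheta'|$, with the integral taken over the lobe. A subscript $i$ denotes the value at $t_i$.

Since $|q'|\le|U''|+|U'||\vartheta'|$, the function $q$ varies by $O(E_i)$ on the lobe. Hence $\int q=\pi q_i+O(E_i)$. Taking real and imaginary parts, and using $|\rho'|\le K\delta$, gives

$$
\rho_{i+1}-\rho_i=\pi\,\mathrm{Re}\,q_i+O(E_i),\qquad \rho_i(\pi-l_i)=\pi\,\mathrm{Im}\,q_i+O(E_i).
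$$

Let $s_i=\cos(t_i+\vartheta_i)=\pm1$. These signs alternate along good lobes. By (10), $W(t_i)=s_i(\mathrm{Im}\,q_i-\rho_i)+O(\delta^2)$. Therefore

$$
-l_iW(t_i)=s_i(\pi\rho_i-2\pi\,\mathrm{Im}\,q_i)+O(E_i)=s_i\Psi_i-s_{i+1}\Psi_{i+1}+O(E_i),
$$

where $\Psi=\frac\pi2\rho-\frac{\pi^2}4\mathrm{Re}\,q-\pi\,\mathrm{Im}\,q$.

The sum telescopes along each run of consecutive good lobes, and over the whole period if no lobe is bad. There are at most $K\delta T$ runs. Their ends lie in bad lobes, where $\Psi=O(\delta)$. Finally, $\sum E_i=O(\delta^2T)$ by (12). This proves (11).

*Lower bound.* Let $P\ge3$ be odd, $b=1/P$ and $w=\sin(bt)\cos t$. This waveform has frequencies $1\pm b$ and period $T=P\pi$. Its zeros, modulo $T$, are $0$ and $\pi/2+i\pi$, and

$$
W=\frac{\sin bt\,\sin t+b\cos bt\,\cos t}{1-b^2}.
$$

The sum of $W(\pi/2+i\pi)$ over a period vanishes, because $-e^{jb\pi}$ is a $P$-th root of unity other than $1$. Only the extra zero at $0$ then contributes to (9), and

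$$
F(w)=\frac{W(-\pi/2)-W(0)}{2P}=\frac{b\,\big(\sin(b\pi/2)-b\big)}{2(1-b^2)}\in\Big[\frac{b^2}4,\,Kb^2\Big].
$$

Put $R_i=b+|\sin bt_i|$. Then $|w'(t_i)|\ge R_i/K$, and $|w|+|w''|\le KR_i$ on the two adjacent lobes. Also $|w(t)|\ge R_i|t-t_i|/K$ when $t_i$ is the zero nearest to $t$.

For $|c|\le b/K$, it follows that $w-c$ is regular, with one zero near each $t_i$. The slope there has magnitude at least $R_i/K$, and the state before the reset has magnitude at most $KR_i$. For $\gamma=0$ both terms of (5) with $u=1$ are positive, and we obtain $1/K\le k(w-c)\le K$.

For large $P$, the function $c\mapsto F(w-c)$ therefore vanishes at some $c\ge b^2/K$ in this range. Choosing $P$ as a sufficiently large multiple of $1/\delta$, rounded to an odd integer, completes the proof. ∎

## 4. Noise sensitivity

### 4.1. Open-loop to closed-loop

By (3), the integrator forces the mean of $x$ to vanish, rather than the mean of $e$. The rectified output of the reset element is of order $1/\omega$, but so is its gain for a bias. The bias needed to cancel it therefore need not decrease with frequency.

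**Theorem 4.1.** *Let the loop be integrating, let $c$ be an offset of $w$, and let $n=w(\omega t)$. For all sufficiently large $\omega$ there is a steady-state response with*

$$
\langle y\rangle=c+O(\omega^{-1}),\qquad \|y-\langle y\rangle\|_\infty=O(\omega^{-d}).
$$

*For $w=\sin\theta$ and $c=0$, this response has $\langle y\rangle=0$ exactly.*

*Suppose also that the pole of $G$ at the origin is simple, with residue $g_0$ satisfying $g_0k(w-c)>0$, and that the other poles have negative real parts. Then the response is locally exponentially stable for large $\omega$.*

*Proof:* Put $\varepsilon=1/\omega$, $\theta=\omega t$ and $X=\omega x$. Between resets,

$$
X'=-\varepsilon aX+w-Cz,\qquad z'=\varepsilon(Az+B_nw)+\varepsilon^2BX. \tag{13}
$$

Here $B_n=0$, but we keep the term for later use. Start the period at a phase where $w\ne c$, with initial state $(X_0,z_0)$.

For $\varepsilon=0$ and $z_0=cv_0$, the error is $w-c$, which has simple zeros. Near these data, $z'=O(\varepsilon)$, so the same zero crossings persist and no others appear. The final state and the means $\langle X\rangle,\langle z\rangle$ thus depend smoothly on $(X_0,z_0,\varepsilon)$. Since $\langle w\rangle=0$, the state $z$ returns to $z_0$ whenever

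$$
A\langle z\rangle+\varepsilon B\langle X\rangle=0. \tag{14}
$$

It is therefore enough to solve

$$
X(2\pi)=X_0,\qquad\langle X\rangle=0,\qquad A\langle z\rangle=0. \tag{15}
$$

The last equation takes values in the range of $A$, which has codimension one. Hence (15) has as many equations as unknowns. At $\varepsilon=0$ it is solved by $z_0=cv_0$ and the periodic response to $w-c$.

Consider a vector in the kernel of the linearisation of (15). The last equation gives $\Delta z_0=v_0\Delta c$. The first then determines $\Delta X_0$, because $\partial X(2\pi)/\partial X_0=\gamma^r\ne1$, where $r$ is the number of zeros per period. The second becomes $-k\Delta c=0$, so the kernel is trivial.

The implicit function theorem gives a locally unique solution, with $y=c+O(\varepsilon)$. For $i\ne0$, the Fourier coefficients satisfy $y_i=G(ji\omega)X_i/\omega$, so Cauchy–Schwarz gives the bound on $y-\langle y\rangle$. For $w=\sin\theta$, local uniqueness forces half-wave antisymmetry, and hence $\langle y\rangle=0$.

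For stability, the Jacobian of the period map has the form

$$
\begin{pmatrix}J_{11}&J_{12}\\ \varepsilon^2J_{21}&e^{2\pi\varepsilon A}+\varepsilon^2J_{22}\end{pmatrix},
$$

with blocks that are smooth in $\varepsilon$. At $\varepsilon=0$ we have $J_{11}=\gamma^r$ and $(J_{21},J_{22})=2\pi B\,\partial\langle X\rangle/\partial(X_0,z_0)$.

One eigenvalue stays near $\gamma^r$. The invariant subspace of the others is a graph $\Delta X_0=L(\varepsilon)\Delta z_0$, with $L(0)=(1-\gamma^r)^{-1}J_{12}$. At $\varepsilon=0$ this is the variation of the periodic response, along which $\Delta\langle X\rangle=-kC\Delta z_0$. On the graph the Jacobian therefore acts as

$$
e^{2\pi\varepsilon A}-2\pi\varepsilon^2kBC+O(\varepsilon^3).
$$

Each non-zero eigenvalue $\lambda$ of $A$ gives a multiplier $1+2\pi\varepsilon\lambda+o(\varepsilon)$. The zero eigenvalue gives $1-2\pi\varepsilon^2kg_0+O(\varepsilon^3)$. All multipliers lie inside the unit circle for small $\varepsilon>0$. ∎

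**Corollary 4.2.** *For every integrating loop and every $\Omega>0$,*

$$
\mathcal N_\infty(\Omega)\ge1,\qquad \mathcal N_2(\Omega)=\infty .
$$

*For $\gamma=0$ and $0<\delta\le1$, bands of relative width $\delta$ at all sufficiently high frequencies contain noise with peak gain at least $\delta^2/K$.*

*Proof:* Apply Theorem 4.1 to the waveforms of Theorems 3.4 and 3.5. ∎

The constant $1$ cannot be increased. Take $\gamma=0$ and $G=g_0/s$ with $g_0>0$. In a steady state $\langle e\rangle=0$ if there are no resets, and otherwise $x$ has the sign of $e$. In the first case $e=0$, and this forces $n=y=0$. In the second, $|y|$ cannot increase while it exceeds $\|n\|_\infty$. Hence $\mathcal N_\infty(\Omega)=1$ for all $\Omega$.

Theorem 4.1 also confirms that a single tone is attenuated at the rate $\omega^{-d}$, as the HOSIDFs predict. For the two tones of Theorem 3.3(i), however, the superposition law predicts $y=O(\omega^{-d})$. The response above tends to a non-zero constant whenever $\mathrm{Im}(\kappa_me^{j\psi})\neq0$ and $\epsilon\neq0$ is small.

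### 4.2. Full reset at finite frequency

For full reset, neither a high-frequency limit nor a convergence assumption is needed.

**Theorem 4.3.** *Let the loop be integrating, with $\gamma=0$, and let $n=w(\omega t)$ for any $\omega>0$. If $w-c$ is regular and $F_{a/\omega}(w-c)=0$, then every bounded solution on $[0,\infty)$ satisfies*

$$
\liminf_{t\to\infty}y(t)\le c\le\limsup_{t\to\infty}y(t).
$$

*In particular, the two tones of Theorem 3.3(ii) give $\limsup y\ge\epsilon\,\mu(a/\omega)$.*

*Proof:* Suppose that $\limsup y<c$. For some small $\eta>0$, the function $v=w-c+\eta$ is regular and eventually $e(t)\ge v(\omega t)$. By Lemma 3.2, $F_{a/\omega}(v)>0$.

If a further reset occurs, Lemma 3.2 gives $\int_0^tx\to+\infty$. If none occurs, then eventually $e\ge\max(v,0)$. Since $x$ is bounded, (1) then gives

$$
a\int_0^tx=\int_0^te+O(1)\to+\infty .
$$

Both cases contradict (3) and the boundedness of $z$. The other inequality follows by changing all signs. ∎

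### 4.3. Non-integrating loops

We call the loop *stable under arbitrary reset instants* if, for every locally finite set of such instants, its transition matrix satisfies $\|\Phi(t,s)\|\le Ke^{-\lambda(t-s)}$ with fixed $K,\lambda>0$. A Lyapunov function $x^2+z^TQz$ suffices, which corresponds to the $H_\beta$ condition [16] with $\beta=0$. By the bounded real lemma, one exists if $A$ is Hurwitz and $\sup_\omega|G(j\omega)|<a$.

**Theorem 4.4.** *In a non-integrating loop, let $w$ be a regular waveform. For large $\omega$, the noise $w(\omega t)$ has a steady-state response with*

$$
\|y\|_\infty=O(\omega^{-1}),\qquad \langle y\rangle=\frac{G(0)F(w)}{\omega}+O(\omega^{-2}).
$$

*Consequently, $\mathcal N_\infty(\Omega)\ge1/(K\Omega)$ for large $\Omega$, and two tones suffice. If the loop is stable under arbitrary reset instants, then also $\mathcal N_\infty(\Omega)\le K/\Omega$.*

*Proof:* For (13), solve $X(2\pi)=X_0$ together with (14). At $\varepsilon=0$ a solution is $z_0=0$ with the periodic response to $w$. The Jacobian there is block triangular, with diagonal blocks $\gamma^r-1$ and $A$. The implicit function theorem gives a response with $z=O(\varepsilon)$, and (14) gives $\langle y\rangle=\varepsilon G(0)\langle X\rangle$.

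The waveform $w=\sin\theta+\frac14\sin2\theta$ has the same zeros as $\sin\theta$. By (8), $F(w)=1/8$, which proves the lower bound.

For the upper bound, a steady-state response satisfies

$$
y(t)=\int_{-\infty}^tp(s)\binom{1}{B_n}n(s)\,ds,\qquad p(s)=(0\ \ C)\,\Phi(t,s).
$$

Between resets, $|\dot p(s)|\le Ke^{-\lambda(t-s)}$. At a reset only the first entry of $p$ jumps, with $p_1(s^-)=\gamma p_1(s^+)$.

Going backwards in time, each jump has size $(1-\gamma)|p_1(s^+)|$ and lowers $|p_1|$ by $(1-|\gamma|)|p_1(s^+)|$. These decreases sum to at most $|p_1(t)|+\int|\dot p_1|$. The total variation of $p$ is therefore bounded independently of the reset instants. Integration by parts and Bohr's inequality give $|y(t)|\le K\|n\|_\infty/\Omega$. ∎

## 5. Application to a precision positioning loop

The values below are evaluated from the formulas for the continuous-time model. They are not simulated or measured.

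Table 1 gives the limiting weak-tone gain (6) for three reset coefficients used in [1]. These values apply to every integrating loop.

| $\gamma$ | $\phi$ | Gain (6) | In dB |
|---|---|---|---|
| $0.2$ | $40.3^\circ$ | $0.236$ | $-12.5$ |
| $0$ | $51.9^\circ$ | $0.367$ | $-8.7$ |
| $-0.2$ | $62.4^\circ$ | $0.538$ | $-5.4$ |

*Table 1. Limiting gain from a weak second harmonic to the output offset.*

For finite frequencies, consider controller $\mathcal C_{04}$ of [1] with the plant model given there. It has $\gamma=0$, $a\approx2\pi\cdot150$ rad/s and a crossover frequency of 150 Hz. Take the noise of Theorem 3.3(ii), with amplitudes $1$ and $0.4$.

Table 2 compares two estimates of the peak plant output. The first adds the magnitudes predicted by the closed-loop HOSIDFs and the superposition law. The second is the lower bound of Theorem 4.3, which holds for every bounded solution.

| Tones | Predicted peak (approx.) | Proved lower bound |
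|---|---|---|
| 1 and 2 kHz | $0.07$ | $0.110$ |
| 2 and 4 kHz | $0.013$ | $0.115$ |
| 5 and 10 kHz | $0.001$ | $0.119$ |

*Table 2. Predicted and guaranteed peak output for $\mathcal C_{04}$.*

## 6. Analysis for loop-shaping

The low-pass action behind the reset element does not remove the offset. Low-pass action in front of it does reduce the offset.

**Corollary 6.1.** *In an integrating loop, insert a stable proper filter $C_1$ of relative degree $d_1$ before the reset element, so that it filters both the input and the reset signal. Assume $C_1(0)\ne0$ and no pole-zero cancellation. Then $\mathcal N_\infty(\Omega)\ge\Omega^{-d_1}/K$ for large $\Omega$.*

*If the steady-state peak gain to $y$ from a signal added at the output of $C_1$ is finite, then also $\mathcal N_\infty(\Omega)\le K\Omega^{-d_1}$.*

*Proof:* The reset element sees $C_1n-C_1y$, which defines an integrating loop with linear part $C_1G$. Take a two-tone waveform $w$ with offset $c\ne0$, and choose $n$ so that $C_1n=w(\omega t)$. Then $\|n\|_\infty=O(\omega^{d_1})$, while Theorem 4.1 gives $C_1(0)\langle y\rangle\to c$.

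For the upper bound, $s^{d_1}C_1$ is stable and proper. Applying Bohr's inequality $d_1$ times gives $\|C_1n\|_\infty\le K\Omega^{-d_1}\|n\|_\infty$. ∎

These results suggest the following guidelines.

- **Count only the roll-off in front of the reset element** when a series integrator follows it. Moving a low-pass filter forward leaves the DF unchanged and increases the HOSIDFs [8]. Minimising harmonics and rejecting multisine noise therefore favour opposite orderings.
- **Treat phase advantage as a noise cost.** The gain (6) increases from $0$ to $1$ as $\phi$ goes from $0^\circ$ to $90^\circ$.
- **Consider a linear bypass.** A path with non-zero static gain in parallel with the reset element, as in PI+CI control [17], makes $G(0)$ finite. If the loop is then non-integrating, Theorem 4.4 gives each regular waveform a response of order $1/\omega$.

## 7. Conclusions

For a first-order reset element acting directly on the error, low open-loop gain does not ensure the usual rejection of multisine noise. With a series integrator, the worst-case peak gain never falls below one, and two tones already produce an offset that persists at high frequency. In non-integrating loops the roll-off is at best 20 dB per decade, whatever the relative degree of the plant.

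The results concern periodic noise. For partial reset they establish periodic responses at sufficiently high frequency, which are locally stable under the conditions of Theorem 4.1. The statement about all bounded solutions and the $\delta^2$ law are proved only for full reset. Stochastic noise, higher-order reset elements and sampled implementations remain open.
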